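# Approximate reasoning on a logarithmic scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Roth showed that the probability $P$ that a propositional theory is true is hard to approximate within a factor $2^{n^{1-\varepsilon}}$, even for monotone or Horn theories with binary clauses. We ask a different question about the same theories. For which exponents $c$ can a number between $P^c$ and $P$ be found in randomized polynomial time, when the variables are independent and have given probabilities?

We achieve exponent $k+\varepsilon$ for monotone theories with clauses of size $k$, and $2+\varepsilon$ for all theories with binary clauses. Both exponents are optimal, and no constant exponent is possible for Horn clauses of size three. More generally, we determine the optimal exponent for every finite set of Boolean relations. It is always an integer or infinite. The lower bounds for exponents 2 and 3 use the Unique Games Conjecture, whose proof was recently announced.

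## 1. Introduction

Roth [19] reduced several forms of approximate reasoning to evaluating the probability $P_\Sigma$ that a theory $\Sigma$ is true. He showed that even a very weak relative approximation of $P_\Sigma$ is NP-hard for languages in which deduction is easy.

Small probabilities, however, are usually compared through their logarithms. A reasoner that cannot distinguish $10^{-40}$ from $10^{-50}$ may still be able to distinguish both from $10^{-4}$. We therefore ask how well
$$F_\Sigma=\ln(1/P_\Sigma)$$
can be approximated in Roth's languages. Estimates of $\ln P_\Sigma$ with additive error $\varepsilon n$ do not answer this question, because $F_\Sigma$ can be far smaller than the number $n$ of variables.

The question has a complete answer. Estimating $F_\Sigma$ is at least as hard as estimating the cost of a cheapest model, since under extreme probabilities the cheapest models dominate. We show that this is the only obstacle. For every finite set of Boolean relations, the best factor for $F_\Sigma$ equals the best factor for the cheapest model.

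The main contribution is the algorithm for monotone theories. It allows any number of occurrences of a variable, any overlaps between clauses, and any product distribution. We show that $F_\Sigma$ is, up to a factor $1\pm\varepsilon$, the value of a covering game against chance whose number of rounds depends only on $\varepsilon$ and the clause size. Such a game can be sampled and relaxed to a linear program. An identity based on resolution then extends the algorithm to theories that are not monotone.

Section 2 defines the notion of approximation, and Section 3 states the results for propositional languages. Section 4 applies them to reasoning problems, gives the classification, and discusses earlier work. The proofs for Section 3 are in the appendix.

## 2. Approximation on a logarithmic scale

An instance consists of a formula $\Sigma$ and, for each variable, a rational probability in $[0,1]$ of being true. The variables are independent. A *$c$-approximation* is a randomized polynomial-time algorithm that, with probability at least $3/4$, outputs $\hat F$ with
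$$F_\Sigma\le \hat F\le cF_\Sigma .$$
Equivalently, $P_\Sigma^{\,c}\le e^{-\hat F}\le P_\Sigma$. If $P_\Sigma=0$, the correct output is $\infty$.

Suppose $P_\Sigma=\omega P_{\Sigma'}$ for a known $\omega\in(0,1]$. Then $F_\Sigma=\ln(1/\omega)+F_{\Sigma'}$, so approximating $F_{\Sigma'}$ approximates $F_\Sigma$ within the same factor.

Our lower bounds start from two known results.

**Vertex cover.** For $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate the size of a minimum vertex cover of a $k$-uniform hypergraph within $k-\varepsilon$. For $k\ge4$ this is proved in [10, Theorem 1.6 and Remark 1.8]. For $k=2,3$ it is proved in [12] under the Unique Games Conjecture, a proof of which is announced in [17]. Our lower bounds of $2-\varepsilon$ and $3-\varepsilon$ inherit this dependence.

**Nearest codeword.** It is NP-hard to approximate, within any constant, the least Hamming weight of a solution of a solvable linear system over $GF(2)$ [2].

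## 3. Summary of results

As in [19], $k$MONCNF and $k$HORN consist of monotone and Horn CNF formulae with at most $k$ literals per clause. 2BPMONCNF is the bipartite case of 2MONCNF. We also use three languages that allow unit clauses of either sign, together with the following constraints:

- IMP: implications $x\to y$.
- EQ: constraints $x=y$ and $x\ne y$.
- $k$MONIMP: implications, and positive clauses with at most $k$ literals.

Table 1 gives the optimal factors, up to an arbitrarily small $\varepsilon$.

| Language | Optimal factor for $F_\Sigma$ |
|---|---|
| 2BPMONCNF, IMP | $1$ |
| 2MONCNF, 2HORN, 2CNF | $2$ |
| $k$MONCNF, $k$MONIMP | $k$ |
| 3HORN | no constant |

*Table 1. Approximability of $\ln(1/P_\Sigma)$.*

### 3.1. Statements of results

**Theorem 3.1 (Hardness).** *Fix $k\ge2$ and $\varepsilon>0$. Even under the uniform distribution, it is NP-hard to approximate $F_\Sigma$*

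1. *within $k-\varepsilon$ for $k$MONCNF;*
2. *within $2-\varepsilon$ for 2HORN;*
3. *within any constant for 3HORN.*

**Theorem 3.2 (Positive results).** *Fix $k\ge2$ and $\varepsilon>0$. Under arbitrary product distributions, $F_\Sigma$ has*

1. *a $(k+\varepsilon)$-approximation for $k$MONCNF and $k$MONIMP;*
2. *a $(2+\varepsilon)$-approximation for 2CNF;*
3. *a $(1+\varepsilon)$-approximation for 2BPMONCNF and IMP.*

For comparison, under the uniform distribution a maximal family of $m$ disjoint clauses of a $k$MONCNF gives $2^{-km}\le P_\Sigma\le(1-2^{-k})^m$. This determines $F_\Sigma$ only within a factor of order $k2^k$, and the argument gives no bounded factor for general product distributions.

## 4. Consequences for approximate reasoning

### 4.1. Degree of belief

The degree of belief in $\varphi$ given $\Sigma$ is $P_{\varphi|\Sigma}=P_{\varphi\wedge\Sigma}/P_\Sigma$. If $\Sigma$ is a conjunction of literals, conditioning leaves a product distribution, and Theorem 3.2 applies to the query $\varphi$. For richer knowledge bases the logarithmic scale separates conditional from unconditional probabilities.

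**Proposition 4.1.** *For $\Sigma$ in 2MONCNF, a literal $\varphi$, and the uniform distribution, approximating $\ln(1/P_{\varphi|\Sigma})$ within any constant $c$ is NP-hard.*

**Proof.** We adapt the blow-up used in [19]. Let $G$ have $n$ vertices and independence number $a$, and let $j\ge1$. Choose an even $w>\max(2n,4c)$. Replace each vertex by $w$ nonadjacent copies and each edge by a complete bipartite graph. The result has $I$ independent sets, where $2^{wa}\le I\le2^{n+wa}$.

Add an independent set $S$ of $(j-\frac12)w$ vertices, each adjacent to all the copies. Let $\Sigma$ have a clause $u\vee v$ for each edge, and let $\varphi=\bar s$ for some $s\in S$. Then
$$P_{\varphi|\Sigma}=\frac{2^{|S|-1}}{2^{|S|}+I-1}.$$
This is at least $1/4$ if $a<j$, and at most $2^{-w/2}$ if $a\ge j$. A $c$-approximation distinguishes the two cases. □

### 4.2. Bayesian belief networks

A two-layer noisy-OR network has independent Boolean sources $u_i$ and a layer of findings that are independent given the sources. A finding is false with probability $\theta_0\prod_i\theta_i^{u_i}$. Here the product is over its parents, and each finding has its own parameters in $[0,1]$.

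**Theorem 4.2.** *Suppose each finding has at most $k$ parents, where $k\ge2$ is fixed. The negative log-likelihood of the evidence has a $(k+1+\varepsilon)$-approximation, and is NP-hard to approximate within $k-\varepsilon$. If the findings are deterministic disjunctions, the optimal factor is $k$.*

**Proof.** Discard the unobserved findings. Observed sources and false findings contribute products of one-variable factors in $[0,1]$. These can be absorbed into the source distribution, leaving a known factor $\omega\le1$. For deterministic disjunctions, the true findings now form a $k$MONCNF, and every $k$MONCNF arises in this way. So Theorems 3.1 and 3.2 apply.

In general, a true finding contributes a nondecreasing function $g$ of its parents. Let $g_1>\dots>g_t$ be its values. For each $j<t$, introduce an independent variable $z_j$, true with probability $g_{j+1}/g_j$, and require
$$z_j\vee[g(u)\ge g_j].$$
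These requirements form a $(k+1)$MONCNF. Given $u$, they hold with probability $g(u)/g_1$. Absorb $g_1$ into $\omega$ and apply Theorem 3.2. □

### 4.3. Constraint satisfaction problems

Let $\Gamma$ be a finite set of Boolean relations. A $\Gamma$-formula is a conjunction of these relations applied to variables. Say that $\Gamma$ *lies in* a language if each of its relations is equivalent to a formula of that language without extra variables. The *mirror* of a language is obtained by negating all literals. Define $\kappa(\Gamma)$ by the first case that applies:

- $\kappa=1$ if $\Gamma$ lies in IMP or in EQ;
- $\kappa=2$ if $\Gamma$ lies in 2CNF;
- $\kappa$ is the least $k$ such that $\Gamma$ lies in $k$MONIMP or in its mirror, if there is such a $k$;
- $\kappa=\infty$ otherwise.

**Theorem 4.3 (Classification).** *Consider $\Gamma$-formulae under arbitrary product distributions. If $\kappa(\Gamma)$ is finite, then $F_\Sigma$ has a $(\kappa(\Gamma)+\varepsilon)$-approximation for every $\varepsilon>0$. For every constant $c$ with $1\le c<\kappa(\Gamma)$, approximating $F_\Sigma$ within $c$ is NP-hard.*

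**Proof.** In an EQ formula each connected component has at most two models, so $P_\Sigma$ can be computed exactly. The other upper bounds are Theorem 3.2.

Say that $\Gamma$ *defines* a relation if the relation can be expressed by a $\Gamma$-formula with constants, equalities and existential quantifiers. Post's classification of Boolean clones, with the bases listed in [3,6], shows that one of the following holds, up to mirroring:

1. $\Gamma$ lies in IMP or in EQ.
2. $\Gamma$ lies in 2CNF and defines $x_1\vee x_2$.
3. For some $k\ge2$, $\Gamma$ lies in $k$MONIMP and defines $x_1\vee\dots\vee x_k$.
4. $\Gamma$ defines $x_1\vee\dots\vee x_k$ for every $k$, or it defines $x\oplus y\oplus z=0$.

None of these defined relations forces two coordinates to be equal. Equalities can therefore be removed from their definitions by identifying variables. Constants can be represented by variables of probability 0 or 1.

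In cases 2–4 we can thus rewrite a vertex cover instance of the indicated clause size, or a nearest codeword instance, as a $\Gamma$-formula. The auxiliary variables carry no cost, so the optimum is unchanged. Lemma A.5 transfers the hardness results of Section 2 to $F_\Sigma$. □

### 4.4. Related results

The values $\kappa(\Gamma)$ are the familiar factors for minimum-cost satisfying assignments (see [11] and Section 2). Dyer, Goldberg and Jerrum [8] classify Boolean languages for relative approximation of the model count. Their hardest class already contains 2MONCNF, and Theorem 4.3 divides that class into infinitely many levels.

The probability that a random set contains no edge of a hypergraph has been estimated sharply under assumptions on how the edges overlap [13,16]. Cosson and Shah [5] approximate log-partition functions of pairwise models within a factor that depends on the graph. We know of no earlier algorithm attaining the factors in Theorem 3.2(1) and (2).

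The closest work in method is that of Liu and Yin [14]. They count independent sets in bipartite graphs approximately in time $\exp(\widetilde O(n^{1/3}))$, using a concave relaxation of a variational principle on the self-reduction tree. Their result extends to log-supermodular weights, the setting closest to Theorem 3.2(3). We also relax a sequential variational principle. The additional requirement here is that the error be a small fraction of $F_\Sigma$, however small $F_\Sigma$ is, while the time remains polynomial.

Several ingredients are borrowed. Representing a log-probability as a control cost is standard in large deviations [7]. Lemma A.3 uses the random-order argument of Paturi, Pudlák and Zane [18], and Lemma A.4 uses the sprinkling argument of [1]. The telescoping sum in Lemma A.6 follows the idea of the pinning lemma [15]. Sampling and rounding of multistage covering programs are developed in [4,20].

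## 5. Discussion

On the logarithmic scale, restricting the form of the clauses helps probabilistic reasoning exactly as much as it helps optimization. In particular, the binary and bounded-width monotone languages of [19] have constant-factor algorithms, while Horn theories in general do not.

The algorithm settles the optimal factor but is not practical, since the degree of its polynomial running time grows polynomially in $k/\varepsilon$. We leave open whether that degree can be made independent of $\varepsilon$, whether randomness is needed, and whether the two optimal factors also agree over larger domains.

## Appendix A. Proofs

Section A.1 reduces the positive results to monotone theories and proves the basic inequalities. Section A.2 proves Theorem 3.1, and Section A.3 proves Theorem 3.2.

### A.1. Preliminaries

We first show that the usual dual-rail encoding preserves probability for suitably closed theories.

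**Lemma A.1.** *Let $\Sigma$ be a CNF with no tautological clause. Suppose that whenever it contains $C\vee x$ and $C'\vee\bar x$, it also contains $C\vee C'$. Form $\Sigma^+$ by replacing each literal $\bar x$ with a new independent variable $x'$, true with probability $\Pr(\bar x)$. Then $P_{\Sigma^+}=P_\Sigma$.*

**Proof.** If each pair is coupled by $x'=\bar x$, the probability of $\Sigma^+$ is $P_\Sigma$. We make the pairs independent one at a time.

Fix the values of all variables other than $x$ and $x'$. No clause contains both of them. If two clauses reduce to $x$ and to $x'$, then their resolvent is already false. So the restricted formula is equivalent to false, true, $x$ or $x'$. Its probability depends only on the two marginals, which do not change. □

**Lemma A.2.** *Given $\Sigma$ in 2CNF or $k$MONIMP, one can in polynomial time either find that $P_\Sigma=0$ or write $P_\Sigma=\omega P_{\Sigma^+}$. Here $\omega\in(0,1]$, and $\Sigma^+$ is in 2MONCNF or $k$MONCNF, respectively. If $\Sigma$ is in IMP, then $\Sigma^+$ is in 2BPMONCNF.*

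**Proof.** Substitute for the variables of probability 0 or 1, and discard tautologies whenever a substitution creates them. In these languages, satisfiability and entailment of clauses can be tested in polynomial time. Stop if $\Sigma$ is unsatisfiable. Otherwise repeat the first applicable step:

- If a literal $\ell$ is entailed, set it to true and extract the factor $\Pr(\ell)$.
- If $\ell\leftrightarrow\ell'$ is entailed for literals of distinct variables, with probabilities $p,p'$, substitute $\ell$ for $\ell'$. Extract the factor $\omega'=pp'+(1-p)(1-p')$ and give $\ell$ probability $pp'/\omega'$.

When the second step is applied in IMP or $k$MONIMP, there are no unit clauses, so the all-true assignment is a model. Hence $\ell$ and $\ell'$ have the same sign, and the language is preserved.

Now close the formula under resolution. Resolvents stay in the language, so there are polynomially many. A tautological resolvent could only come from clauses $\ell\vee x$ and $\bar\ell\vee\bar x$. These entail an equivalence, and none is left. Lemma A.1 therefore applies. For IMP, every resulting clause has the form $x'\vee y$. □

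From now on, except in Section A.2, $\Sigma$ is a $k$MONCNF on a set $V$ of $n$ variables. We regard its clauses as subsets of $V$. Let $q_v$ be the probability that $v$ is **false**, and let $\pi_q$ be the law of the set of false variables. Let $\mathcal D$ be the family of sets containing no clause. Then
$$F=F(q)=-\ln\pi_q(\mathcal D).$$

We may assume that no clause is empty and that $0<q_v\le\frac12$. Variables with $q_v\in\{0,1\}$ are substituted. If $\frac12<q_v<1$, write $1-q_v=2^{-t}(1-q')$ with $0<q'\le\frac12$. Replace $v$ by the conjunction of $t$ fair variables and one variable that is false with probability $q'$. Distributing the conjunctions preserves clause size and bipartiteness, and takes polynomial time for fixed $k$.

Let $Y$ have law $\pi_q$ conditioned on $\mathcal D$. Let $B_v$ be the indicator of $Y\cup\{v\}\notin\mathcal D$, and put $\beta_v=\mathbb EB_v$. The variable $B_v$ is a function of $Y\setminus\{v\}$, and
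$$\Pr\big(v\in Y\mid Y\setminus\{v\}\big)=q_v(1-B_v).$$

Give the variables independent uniform times $s_v\in[0,1)$, independent of $Y$. For $s\in[0,1]$, define
$$b_v(s)=\mathbb E\big[B_v\;\big|\;(s_u)_{u\ne v},\ Y\cap\{u\ne v:s_u<s\}\big].$$
This is a $[0,1]$-valued martingale in $s$ with mean $\beta_v$, and the whole process is independent of $s_v$. Given the times and the values of the variables preceding $v$, the probability of $v\in Y$ is $q_v(1-b_v(s_v))$.

Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli case. Set
$$h_v(a)=\mathrm{kl}\big(q_v(1-a)\,\|\,q_v\big),\qquad 0\le a\le1.$$
This function is convex and nondecreasing, with $h_v(0)=0$ and $q_v\le h_v(1)=-\ln(1-q_v)<1$. Since $F=\mathrm{KL}(Y\|\pi_q)$, the chain rule in order of time gives
$$F=\sum_v\mathbb E\,h_v(b_v(s_v)).\tag{1}$$

**Lemma A.3.** *We have $\sum_vq_v\beta_v\le kF$. Moreover, $F(\theta q)\ge\theta^{2k}F(q)$ for $0<\theta\le1$.*

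**Proof.** Given $Y$ with $B_v=1$, choose a clause $e\ni v$ with $e\setminus\{v\}\subseteq Y$. With probability at least $1/k$, the variable $v$ comes last in $e$, and then $b_v(s_v)=1$. So the term for $v$ in (1) is at least $q_v\beta_v/k$.

Next let $X\sim\pi_q$, and let $d_v=\Pr(X\setminus\{v\}\in\mathcal D,\ X\cup\{v\}\notin\mathcal D)$. Then $\partial\pi_q(\mathcal D)/\partial q_v=-d_v$ and $\beta_v=(1-q_v)d_v/\pi_q(\mathcal D)$. Hence
$$\frac{\partial F}{\partial q_v}=\frac{\beta_v}{1-q_v}\le2\beta_v.$$
The first assertion, applied at $\theta q$, gives $\theta\frac{d}{d\theta}F(\theta q)\le2kF(\theta q)$. So $\theta^{-2k}F(\theta q)$ is nonincreasing. □

For $Z\subseteq V$, let $\tau(Z)$ be the least number of elements whose removal puts $Z$ in $\mathcal D$.

**Lemma A.4.** *For every random set $Z\subseteq V$ and every $\delta\in(0,1)$,*
$$\mathrm{KL}\big(Z\,\|\,\pi_{(1-\delta)q}\big)+\ln(1/\delta)\,\mathbb E\tau(Z)\ \ge\ (1-\delta)^{4k}F.$$

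**Proof.** Draw $X\sim\pi_{(1-\delta)q}$ and delete each element independently with probability $\delta$. The result has law $\pi_{(1-\delta)^2q}$. Given $X$, it lies in $\mathcal D$ with probability at least $\delta^{\tau(X)}$. Changing measure to the law of $Z$ and applying Jensen's inequality,
$$e^{-F((1-\delta)^2q)}\ge\mathbb E\,\delta^{\tau(X)}\ge\exp\Big(-\mathrm{KL}(Z\|\pi_{(1-\delta)q})-\ln(1/\delta)\,\mathbb E\tau(Z)\Big).$$
Now use Lemma A.3 with $\theta=(1-\delta)^2$. □

### A.2. Hardness

**Lemma A.5.** *Let $\Sigma$ be a satisfiable formula on $n$ variables, some of which have one designated costly value. Let $\mathrm{OPT}$ be the least number of costly values in a model. Give each costly value probability $2^{-w}$, where $w\ge1$, and make the other variables fair. Then*
$$|F_\Sigma/\ln2-w\,\mathrm{OPT}|\le n.$$

**Proof.** An optimal model has probability at least $2^{-w\,\mathrm{OPT}-n}$. There are at most $2^n$ models, each of probability at most $2^{-w\,\mathrm{OPT}}$. □

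In both problems of Section 2, instances with $\mathrm{OPT}=0$ are easily recognized. For the others, taking $w=\lceil n/\eta\rceil$ puts $F_\Sigma/(w\ln 2)$ within a factor $1\pm\eta$ of $\mathrm{OPT}$.

**Proof of Theorem 3.1.** For (1), write a vertex cover instance as a $k$MONCNF in which the value true is costly, and apply Lemma A.5. A variable that is true with probability $2^{-w}$ can be replaced by a conjunction of $w$ fair variables. Distributing gives a $k$MONCNF of polynomial size under the uniform distribution. Mirroring the case $k=2$ gives (2).

For (3), fix any $k\ge4$, and let $x_v$ mean that vertex $v$ is outside the cover. An edge requires $\neg(x_1\wedge\dots\wedge x_k)$. With new variables $u_i$, this is expressed by the Horn clauses
$$x_1\wedge x_2\to u_2,\qquad u_{i-1}\wedge x_i\to u_i\quad(2<i<k),\qquad \neg(u_{k-1}\wedge x_k).$$
Let $n'$ be the number of variables so far. For each vertex $v$, add $w$ new variables $y_{v,j}$ with clauses $y_{v,j}\to x_v$. Under the uniform distribution,
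$$2^{-n'-w\,\mathrm{OPT}}\le P_\Sigma\le2^{-w\,\mathrm{OPT}}.$$
Taking $w$ to be a large multiple of $n'$ gives hardness within $k-\varepsilon$, and $k$ was arbitrary. □

### A.3. Positive results

Fix an integer $r\ge2$, and put $\delta=1/r$ and $L=r^2$. Consider the following game of one player against chance.

- In round 0, each variable $v$ is assigned an independent uniform round $i_v\in\{1,\dots,L\}$. The player sees the assignment.
- In round $i\ge1$, the player chooses $a_v\in\{0,\frac1{2r},\frac2{2r},\dots,1\}$ for all $v$ with $i_v=i$. Then independent uniform numbers $U_v\in[0,1)$ are revealed for these variables.
- At the end, let $Z=\{v:U_v<(1-\delta)q_v(1-a_v)\}$. The player pays
$$\sum_vh_v(a_v)+\tau(Z)\ln r.$$

Thus the player pays to make variables less likely to be false, and pays again to repair any clauses that end up false. Let $W$ be the least expected payment.

Let $j_v$ be the least $j\in\{0,\dots,2r\}$ with $U_v\ge(1-\delta)q_v(1-\frac j{2r})$. Then $v\in Z$ exactly when $2ra_v<j_v$. The payment depends on $U_v$ only through $j_v$. By backward induction, some optimal strategy is deterministic and uses only the $i_v$ and the revealed $j_v$. Private randomness and the exact values of the $U_v$ do not help.

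**Lemma A.6.** $\displaystyle\Big(1-\frac{4k}r\Big)F\le W\le\Big(1+\frac{3k\ln r}{2r}\Big)F.$

**Proof.** *Lower bound.* Fix an optimal deterministic strategy and condition on round 0. Order the variables by round, breaking ties arbitrarily, and put $q'=(1-\delta)q$. Given the preceding numbers $U_u$, the probability of $v\in Z$ is $q'_v(1-a_v)$. These numbers determine which of the preceding variables lie in $Z$. The chain rule and convexity therefore give
$$\mathrm{KL}(Z\|\pi_{q'})\le\sum_v\mathbb E\,\mathrm{kl}\big(q'_v(1-a_v)\,\|\,q'_v\big)\le\sum_v\mathbb E\,h_v(a_v).$$
The second inequality uses joint convexity of $\mathrm{kl}$ and $\mathrm{kl}(0\|0)=0$. By Lemma A.4, the expected payment is at least $(1-\delta)^{4k}F\ge(1-4k\delta)F$.

*Upper bound.* The player privately draws each $s_v$ uniformly from $[\frac{i_v-1}L,\frac{i_v}L)$. Define $Y$ by processing the variables in order of time and putting
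$$v\in Y\iff U_v<q_v(1-b_v(s_v)).$$
Here $b_v$ is the function of the times and the earlier values defined in Section A.1. Given the times, $Y$ has law $\pi_q$ conditioned on $\mathcal D$. So the times and $Y$ have the same joint law as in that section.

Write $b=b_v(s_v)$ and $\bar b=b_v(\frac{i_v-1}L)$. The player knows $\bar b$ before round $i_v$, and chooses $a_v$ by rounding $\bar b$ down to the grid. Thus $\bar b-\delta/2\le a_v\le\bar b$.

Conditional on $s_v$, the martingale property and Jensen's inequality give
$$\mathbb Eh_v(a_v)\le\mathbb Eh_v(\bar b)\le\mathbb Eh_v(b).$$
By (1), the first part of the payment has expectation at most $F$.

Since $Z\cap Y\in\mathcal D$, we have $\tau(Z)\le|Z\setminus Y|$. The number $U_v$ is independent of $(a_v,b)$, so
$$\Pr(v\in Z\setminus Y)=q_v\,\mathbb E\big[(b-a_v-\delta+\delta a_v)_+\big].$$
Using $x-\delta/2\le x^2/(2\delta)$, we obtain
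$$b-a_v-\delta+\delta a_v\ \le\ (b-\bar b)-\frac\delta2+\delta\bar b\ \le\ \frac{(b-\bar b)^2}{2\delta}+\delta\bar b.$$
The time $s_v$ is uniform and independent of the martingale $b_v(\cdot)$. Orthogonality of martingale increments gives
$$\mathbb E(b-\bar b)^2\le\frac1L\sum_{i=1}^L\Big(\mathbb E\,b_v(\tfrac iL)^2-\mathbb E\,b_v(\tfrac{i-1}L)^2\Big)\le\frac{\mathbb E\,b_v(1)^2}L\le\delta^2\beta_v.$$
Also $\mathbb E\bar b=\beta_v$. Hence $\Pr(v\in Z\setminus Y)\le\frac32\delta q_v\beta_v$. Summing over $v$ and using Lemma A.3 gives $\mathbb E\tau(Z)\le\frac32\delta kF$. □

Say that $\Sigma$ has *rounding constant* $c$ if there are jointly distributed random numbers $\alpha_v\in(0,1]$, each with density at most $c$, such that
$$\sum_{v\in e}\alpha_v\le1\quad\text{for every clause }e.$$
Every $k$MONCNF has rounding constant $k$: let all the $\alpha_v$ equal one uniform number in $(0,1/k]$. A bipartite formula has rounding constant 1: use a uniform $\alpha\in(0,1)$ on one side and $1-\alpha$ on the other.

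#### A.3.1. Algorithm: Log-Probability

Let $\Sigma$ have rounding constant $c$, and fix a small $\eta\in(0,\frac14)$. Choose $r$ so that both relative errors in Lemma A.6 are at most $\eta$, and put $\gamma=\eta^2/2$.

**Handle probabilities close to 1.** The number $R=1-P_\Sigma$ is the probability of a DNF formula under a product distribution. Use the Karp–Luby algorithm [9] to find $\hat R\in(1\pm\eta)R$ with probability at least $9/10$. If $\hat R\le\eta$, output $\hat R/((1-\eta)(1-2\eta))$ and stop.

**Sample the game.** Build a tree of depth $L+1$ in which each internal node has $m=Cn^3$ children. Here $C$ is a sufficiently large constant depending on $r$ and $\gamma$. Label the edges leaving the root by independent samples of round 0. Label the edges leaving a node of depth $i\ge1$ by independent samples of $(j_v:i_v=i)$.

For a leaf $\lambda$, let $N(\lambda,v)$ be its ancestor at depth $i_v$, where $a_v$ is chosen. Let $j(\lambda,v)$ be the value of $j_v$ on the path to $\lambda$.

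**Solve a linear program.** For each node $N$ and each variable $v$ whose $a_v$ is chosen at $N$, introduce
$$1=z_{N,v,0}\ge z_{N,v,1}\ge\dots\ge z_{N,v,2r}\ge0.$$
Abbreviate $z_{\lambda,v}=z_{N(\lambda,v),v,j(\lambda,v)}$. Introduce also $y_{\lambda,v}\in[0,1]$, and require
$$\sum_{v\in e}(z_{\lambda,v}+y_{\lambda,v})\ge1\qquad\text{for every leaf }\lambda\text{ and clause }e.\tag{2}$$
Minimize the average, over the leaves $\lambda$, of
$$\sum_v\Big[\sum_{j=1}^{2r}\big(h_v(\tfrac j{2r})-h_v(\tfrac{j-1}{2r})\big)z_{N(\lambda,v),v,j}+y_{\lambda,v}\ln r\Big].$$
Let $\Lambda$ be the optimum. Output $c\Lambda/(1-2\eta)$.

#### A.3.2. Correctness

Let $\hat W$ be the value of the game played on the sampled tree, where chance moves to a uniformly random child.

**Lemma A.7.** *With probability at least $9/10$, $|\hat W-W|\le\gamma$.*

**Proof.** Every payment lies in $[0,K]$, where $K=n(1+\ln r)$. Fix an internal node and condition on the labels of the path to it. Fix also the player's choices up to and including that node. There are at most $(2r+1)^n$ possibilities for these choices.

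The values of the $m$ child positions in the original game are independent and identically distributed. Their mean is the value just before chance moves. By Hoeffding's inequality, their average differs from this mean by more than $\gamma/(L+1)$ with probability at most
$$2\exp\Big(-\frac{2m\gamma^2}{K^2(L+1)^2}\Big).$$
There are at most $(L+1)m^L$ internal nodes. For $m=Cn^3$ with $C$ large, a union bound shows that, with probability at least $9/10$, no such deviation occurs at any node for any choices.

Averaging and taking minima do not increase a uniform error. Backward induction over the $L+1$ levels gives the claim. □

**Lemma A.8.** $\Lambda\le\hat W\le c\Lambda$.

**Proof.** Take an optimal deterministic strategy on the tree. Let $z_{N,v,j}$ indicate that $2ra_v\ge j$ at $N$. Let $y_{\lambda,v}$ indicate membership in a smallest set whose removal puts $Z$ in $\mathcal D$ at $\lambda$. This solution is feasible and has value $\hat W$.

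Conversely, take an optimal solution of the linear program and draw the thresholds $\alpha_v$ once for the whole tree. At node $N$ choose
$$a_v=\frac1{2r}\max\{j:z_{N,v,j}\ge\alpha_v\}.$$
At a leaf $\lambda$, we then have $v\in Z$ exactly when $z_{\lambda,v}<\alpha_v$. Remove from $Z$ the variables with
$$z_{\lambda,v}<\alpha_v\le z_{\lambda,v}+y_{\lambda,v}.$$
If a clause $e$ remained, we would have $\sum_{v\in e}(z_{\lambda,v}+y_{\lambda,v})<\sum_{v\in e}\alpha_v\le1$, contrary to (2). So the number of variables removed is at least $\tau(Z)$.

By the density bound, $v$ is removed with probability at most $cy_{\lambda,v}$. Likewise, $2ra_v\ge j$ holds at $N$ with probability at most $cz_{N,v,j}$. All coefficients of the objective are nonnegative, so the expected payment is at most $c\Lambda$. □

**Proof of Theorem 3.2.** Suppose the Karp–Luby estimate is correct and the conclusion of Lemma A.7 holds. This has probability at least $4/5$.

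If $\hat R\le\eta$, then $R\le2\eta$. Since $R\le F\le R/(1-R)$, the output lies between $F$ and $(1+O(\eta))F$.

Otherwise $F\ge R\ge\eta/2$, so $\gamma\le\eta F$. Lemmas A.6 and A.7 give $|\hat W-F|\le2\eta F$. By Lemma A.8,
$$F\le\frac{c\Lambda}{1-2\eta}\le c\,\frac{1+2\eta}{1-2\eta}\,F.$$

For fixed $k$ and $\eta$, the tree and the linear program have polynomial size. The $j_v$ have rational distributions and can be sampled from fair bits with exponentially small error. The logarithms in the objective can be computed with exponentially small error. These errors are absorbed by the slack in the success probability and by a slight rescaling of the output.

Taking $\eta$ small gives a $(c+\varepsilon)$-approximation for formulae with rounding constant $c$. This proves the theorem for $k$MONCNF and 2BPMONCNF. Lemma A.2 gives the remaining cases. □
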